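# Deciding Robust Feasibility and Infeasibility with a Single Semidefinite Hierarchy: Sharp Bounds on the Relaxation Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question whether a polynomial system is solvable for every value of an uncertain parameter. Aßmann, Liers, Stingl and Vera showed that a sum of squares hierarchy detects a negative answer at some finite level. For a positive answer they used a second method, which requires unique solutions. We determine how large the level has to be. For convex uncertainty sets, level $d$ finds the worst-case constraint margin up to an explicit error of order $1/d$, without any constraint qualification. The leading constant is the first zero of a Bessel function, and it is attained for every number of uncertain parameters. Since the bound is explicit, the same hierarchy also certifies robust feasibility, with no uniqueness assumption. For box uncertainty, we bound the error of each individual instance from both sides. When solutions are unique and regular, as in gas networks with one cycle and fixed flow directions, a violation $\delta$ is detected at level $O(\delta^{-1/2})$, and this order is optimal.

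## 1. Introduction

This paper is concerned with fully adjustable robust feasibility problems with polynomial constraints. Given a compact uncertainty set $\mathcal U\subseteq\mathbb R^{n_1}$ and polynomials $g_1,\dots,g_m$, one has to decide whether

$$\forall u\in\mathcal U\ \ \exists x\in[-1,1]^{n_2}:\quad g_i(u,x)\ge0\quad(i=1,\dots,m).\tag{1.1}$$

An equation is counted as two inequalities. If $\mathcal B$ is the set of feasible pairs $(u,x)$, then (1.1) is the set containment $\mathcal U\subseteq\operatorname{proj}_u(\mathcal B)$. It holds exactly when the *robust margin*

$$v^*=\min_{u\in\mathcal U}v(u),\qquad v(u)=\max_{x\in[-1,1]^{n_2}}\min_i g_i(u,x),$$

is nonnegative.

Aßmann, Liers, Stingl and Vera [1] refute (1.1) with a polynomial $p(u)$ that has a negative integral over $\mathcal U$ and a sum of squares (SOS) certificate of nonnegativity on $\mathcal B$. Their convergence result [1, Proposition 3.4] says that every infeasible instance is refuted at some finite level. It gives no bound on that level, so a failed search says nothing about feasibility. They therefore confirm (1.1) by a separate method, assuming that the equations have exactly one solution for each $u$ [1, Assumption 3.5]. Their experiments show a gap of instances that neither method decides at a given level.

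We improve these results in three ways. Let $v_d\ge v^*$ be the upper bound on the robust margin obtained at level $d$ (Section 2.2).

First, let $\mathcal U$ be convex and contained in a ball of radius $R$, and let $v$ be $\Lambda$-Lipschitz. Theorem 3.5 gives an explicit $\varepsilon_d$ with

$$0\le v_d-v^*\le\varepsilon_d=\frac{J\Lambda R}{d}+O(d^{-4/3}),\tag{1.2}$$

where $J$ is the first positive zero of the Bessel function of order $n_1/2-1$. For given $\Lambda$, the degrees and the number of second stage variables affect only the remainder. The number of constraints does not enter. Theorem 3.6 shows that $J$ cannot be replaced by a smaller constant for any $n_1$. Theorem 3.5 also bounds the level for nonconvex $\mathcal U$.

Second, the same hierarchy certifies robust feasibility without uniqueness. It decides every instance with $|v^*|>\varepsilon_d$ (Corollary 3.7). It confirms systems with equations whenever each scenario has some regular, strictly feasible solution (Theorem 3.8). For integer data and box uncertainty, it decides every instance at a level depending only on the input size (Corollary 3.9).

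Third, for boxes, Theorem 4.3 describes the error of each instance. Up to constants in the radius and an additive $O(d^{-2})$, level $d$ computes the robust margin of the problem in which each scenario may be moved by $1/d$ in the arccosine metric.

The dual of the hierarchy is a feasibility version of Lasserre's joint+marginal relaxation, whose ability to detect infeasible parameters is noted in [11]. Other SOS methods for min-max problems are given in [2, 12]. Rates for generalized moment problems and for separating polynomials are derived from effective versions of Putinar's theorem [15] in [16] and [10]. A different approach to quantified systems, based on topological degree, is taken in [6].

The strongest general tool we know of is the optimal effective Putinar theorem announced in [5] and proved in [20]. For fixed Archimedean constraints, a normalized polynomial of bounded degree with minimum $\epsilon$ has a certificate of degree $O(\epsilon^{-1/2}\log^2(2/\epsilon))$ [20, Theorem 1.1], and the logarithms are necessary. If a ball with center $a$ and radius $\rho$ consists of infeasible scenarios, this certifies $|u-a|^2-\rho^2/2$ at level $O(\rho^{-1}\log^2(2/\rho))$. That estimate has the merit of depending on $\rho$ alone. In terms of the margin, however, it loses two logarithmic factors against (1.2). Its constant also depends on the constraints in an unspecified way, so it gives neither the exact asymptotics nor a feasibility test.

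Several ingredients of our proofs are known. Reweighting a pseudo-moment functional by squares in order to concentrate it is used in [3]. Squared kernels on the cube appear in [8], and SOS densities go back to [13]. Test functions of the form "quadratic times square" are due to Yudin [19] in the study of covering radii. Their bandlimited version, with the constant $J$, belongs to Logan's extremal problem; see [7]. Lemma 4.2 follows the usual route from Marcinkiewicz–Zygmund inequalities to positive quadrature [14]. Our main step is Proposition 3.3, which eliminates the second stage variables using only a vanishing fraction of the available degree.

Section 2 fixes the setting. Section 3 treats infeasibility and then feasibility for general uncertainty sets. Section 4 is devoted to boxes, and Section 5 concludes.

## 2. Problem Description and Setting

Let $n_1,n_2\ge1$, $n=n_1+n_2$ and $z=(u,x)$. The set $\mathcal U\subseteq[-1,1]^{n_1}$ is compact with nonempty interior, and $\mu$ is the normalized Lebesgue measure on it. We write $|\cdot|$ for the Euclidean norm and $B(a,\rho)$ for a closed ball.

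The constraints $g_i=\sum_\alpha g_{i,\alpha}z^\alpha$ have degree at most $D\ge1$. We put

$$K=\max_i\sum_\alpha\binom{|\alpha|}{2}|g_{i,\alpha}|,$$

where $|\alpha|$ is the degree of $z^\alpha$. The number $\Lambda>0$ is any Lipschitz constant of $v$ on $[-1,1]^{n_1}$. Any upper bound for the norms $|\nabla_ug_i|$ on $[-1,1]^n$ will do, for example $\max_i\sum_\alpha|\alpha||g_{i,\alpha}|$.

### 2.1. Introductory Example: A Small Hole in the Projection

Let $\mathcal U=[-1,1]$ and consider the constraint $ux\ge\delta$ with $x\in[-1,1]$ and small $\delta>0$. The infeasible scenarios form the interval $(-\delta,\delta)$. The identity

$$u^2-\delta^2=u^2(1-x^2)+(ux-\delta)^2+2\delta(ux-\delta)$$

eliminates $x$. Its left side has a positive integral, so we multiply it by a square $s(u)^2$ concentrated on the hole. This takes degree of order $1/\delta$. Much smaller degrees cannot work, since a Gauss rule then integrates $p$ exactly with all nodes outside the hole.

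In general no such identity is at hand. We will see that eliminating $x$ is nevertheless cheaper than concentrating in $u$.

### 2.2. Polynomial Optimization

For $t\in\mathbb R$, let $M_d(t)$ be the cone of polynomials

$$\sigma_0+\sum_{i=1}^m\sigma_i\,(g_i-t)+\sum_{j=1}^n\sigma_j'\,(1-z_j^2)$$

with SOS multipliers satisfying $\deg\sigma_0\le2d$, $\deg\sigma_i+\deg g_i\le2d$ and $\deg\sigma'_j\le2d-2$. Let $C_d$ be the subcone with $\sigma_1=\dots=\sigma_m=0$. The separation problem at level $d$ is the semidefinite program

$$\mathrm{Sep}_d(t):\qquad\inf\Big\{\int p\,d\mu\ :\ p\in\mathbb R[u]\cap M_d(t)\Big\}.$$

Its value is $0$ or $-\infty$. Every feasible $p$ is nonnegative on $\{v\ge t\}$, and the cones grow with $t$. Hence

$$v_d:=\sup\{t:\mathrm{Sep}_d(t)\text{ has value }0\}\ \ge\ v^*.$$

If $v_d<0$, then $\mathrm{Sep}_d(0)$ is unbounded, which certifies robust infeasibility.

The program $\mathrm{Sep}_d(0)$ is the relaxation of (PolySepProj) in [1], with bounds on the variables written out. Under Putinar's hypothesis, which is used in [1], these bounds belong to some level $d_0$ of the original quadratic module after scaling. Our infeasibility bounds in Section 3 thus hold for the original description after adding $d_0$ to the level.

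We use two standard facts.

* **(F1)** $1-z^{2\beta}\in C_{|\beta|}$, by telescoping. Consequently $1\pm z^\alpha\in C_d$ for $|\alpha|\le2d$, because $2(1\pm z^{\beta+\beta'})=(z^\beta\pm z^{\beta'})^2+(1-z^{2\beta})+(1-z^{2\beta'})$.
* **(F2)** A polynomial in one variable $z_j$ of degree at most $2k$ that is nonnegative on $[-1,1]$ lies in $C_k$ (Markov–Lukács).

A linear functional $L$ on the polynomials in $z$ of degree at most $2d$ is *$(d,t)$-admissible* if $L(1)=1$ and $L\ge0$ on $M_d(t)$. If moreover $\deg s\le l<d$ and $L(s^2)>0$, then $L(s^2\,\cdot)/L(s^2)$ is $(d-l,t)$-admissible.

**Lemma 2.1.** *If $\mathrm{Sep}_d(t)$ has value zero, there is a $(d,t)$-admissible $L$ with $L(p)=\int p\,d\mu$ for all $p\in\mathbb R[u]$ of degree at most $2d$.*

*Proof.* The integral is nonnegative on $\mathbb R[u]\cap M_d(t)$. By (F1), every polynomial in $z$ of degree at most $2d$ is the sum of a constant and an element of $M_d(t)$. The M. Riesz extension theorem gives $L$. ∎

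## 3. Deciding Robust Feasibility and Infeasibility for General Uncertainty Sets

Section 3.1 proves (1.2) and its optimality. Section 3.2 derives the feasibility tests.

### 3.1. A Sharp Level Bound for Certifying Infeasibility

We start by showing that the mean of a concentrated functional is almost feasible.

**Lemma 3.1.** *Let $L$ be $(D,t)$-admissible, with mean $\bar z=L(z)$ and variance $\nu=L(|z-\bar z|^2)$. Then $\bar z\in[-1,1]^n$ and $g_i(\bar z)\ge t-K\nu$ for all $i$.*

*Proof.* We have $\bar z_j^2\le L(z_j^2)\le1$. Write a monomial of degree $e\le D$ as a product $a_1\cdots a_e$ of variables, and let $b_j=L(a_j)$. Telescoping twice gives

$$\prod_ja_j-\prod_jb_j=\sum_j(a_j-b_j)\prod_{l\ne j}b_l+\sum_{i<j}(a_i-b_i)(a_j-b_j)\,A_i\prod_{l>i,\ l\ne j}b_l,$$

where $A_i=a_1\cdots a_{i-1}$. The functional $L$ annihilates the first sum. By (F1),

$$L\big((a_i-b_i)^2A_i^2\big)\le L\big((a_i-b_i)^2\big)\le\nu .$$

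By the Cauchy–Schwarz inequality, each term of the second sum therefore contributes at most $\nu$ in absolute value. Hence $|L(g_i)-g_i(\bar z)|\le K\nu$. Since $L(g_i)\ge t$, the claim follows. ∎

To produce concentrated functionals, we need squares that almost form a partition of unity. Let $\gamma$ be the Chebyshev probability measure on $[-1,1]$, and let $T_i$ be the Chebyshev polynomials.

**Lemma 3.2.** *For each integer $k\ge20$ there is a polynomial $S(\zeta,y)$ of degree less than $k$ in $\zeta$ such that $w(\zeta)=\int S(\zeta,y)^2d\gamma(y)$ is SOS and, for $|\zeta|\le1$,*

$$|w(\zeta)-1|\le\frac{2.31}{k},\qquad\int(\zeta-2y)^2S(\zeta,y)^2\,d\gamma(y)\le\frac{180}{k^2}\,w(\zeta).$$

*Proof.* We use Korovkin's weights $c_i=\sin(\pi i/k)$, $0\le i\le k$. They satisfy $c_0=c_k=0$ and

$$\sum_i c_i^2=\frac k2,\qquad\sum_{i=0}^{k-1}(c_i-c_{i+1})^2=2k\sin^2\frac{\pi}{2k}\le\frac{\pi^2}{2k}.$$

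Put $\tau=\zeta/2$ and $S=\sqrt{8/k}\,\sum_{i=1}^{k-1}c_iT_i(\tau)T_i(y)$. For $|\zeta|\le1$ we have $\tau=\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$. By orthogonality,

$$w=\frac4k\sum_ic_i^2T_i(\tau)^2=1+\frac2k\sum_ic_i^2\cos2i\theta .$$

Summation by parts gives

$$2\sin\theta\sum_ic_i^2\cos2i\theta=\sum_{i=0}^{k-1}(c_i^2-c_{i+1}^2)\sin(2i+1)\theta .$$

The sequence $c_i^2$ is unimodal with values in $[0,1]$, so the right side is at most $2$ in absolute value. Thus $|w-1|\le4/(\sqrt3\,k)\le2.31/k$.

The three-term recurrence yields

$$(\zeta-2y)S=\sqrt{8/k}\,\sum_{i=0}^{k-1}(c_i-c_{i+1})\big[T_{i+1}(\tau)T_i(y)-T_i(\tau)T_{i+1}(y)\big].$$

The sum splits into two orthogonal sums in $L^2(\gamma)$, each of squared norm at most $\pi^2/(2k)$. The integral in the statement is therefore at most $16\pi^2/k^2$. Finally, $16\pi^2\le180\,(1-2.31/20)\le180\,w$. ∎

The next proposition turns the failure of the relaxation into actual scenarios that are almost feasible.

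**Proposition 3.3.** *Let $k\ge10n$ and $l\ge0$ be integers, let $d\ge l+nk+D$, and suppose that $\mathrm{Sep}_d(t)$ has value zero. Let $s\in\mathbb R[u]$ satisfy $\deg s\le l$ and $\int s^2d\mu=1$. Then there is a random vector $Y$ in $[-1,1]^{n_1}$ such that*

$$\mathbb E\,(t-v(Y))_+\le\frac{180nK}{k^2}\qquad\text{and}\qquad\mathbb E\,q(Y)\le\Big(1+\frac{7n}k\Big)\int q\,s^2\,d\mu$$

*for every sum $q$ of squares of affine functions of $u$.*

*Proof.* Take $L_0$ from Lemma 2.1 and put $L=L_0(s^2\,\cdot)$. Then $L$ is $(nk+D,t)$-admissible and $L(q)=\int qs^2d\mu$. Define

$$S_y(z)=\prod_{j=1}^nS(z_j,y_j),\qquad W(z)=\prod_{j=1}^nw(z_j)=\int S_y(z)^2\,d\gamma^{\otimes n}(y).$$

For every constant $c$,

$$W-c^n=\sum_jc^{n-j}\,(w(z_j)-c)\prod_{i<j}w(z_i).$$

Let $\kappa=2.31/k$. Since $w$ is SOS, Lemma 3.2 and (F2) show that $W-(1-\kappa)^n$ and $(1+\kappa)^n-W$ belong to $C_{nk}$. As $q$ is SOS, we obtain $L(W)\ge(1-\kappa)^n>0$ and

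$$\frac{L(Wq)}{L(W)}\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^nL(q)\le e^{5.23n/k}L(q)\le\Big(1+\frac{7n}k\Big)L(q).\tag{3.1}$$

The last step uses $n/k\le1/10$. Similarly,

$$\frac{180n}{k^2}W-\int|z-2y|^2S_y^2\,d\gamma^{\otimes n}(y)\in C_{nk}.\tag{3.2}$$

Indeed, the contribution of coordinate $j$ is a polynomial in $z_j$ of degree at most $2k$, nonnegative on $[-1,1]$, times the SOS polynomial $\prod_{i\ne j}w(z_i)$.

Draw $y$ with density $L(S_y^2)/L(W)$ with respect to $\gamma^{\otimes n}$. Almost surely, $L_y=L(S_y^2\,\cdot)/L(S_y^2)$ is defined and $(D,t)$-admissible. Let $Y$ be the $u$-part of its mean and $\nu_y$ its variance. Since $\nu_y\le L_y(|z-2y|^2)$, (3.2) gives $\mathbb E\nu_y\le180n/k^2$. Lemma 3.1 gives $v(Y)\ge t-K\nu_y$, which proves the first claim. The second follows from $q(Y)\le L_y(q)$ and (3.1). ∎

It remains to choose $s$. The number $J^2$ is the first Dirichlet eigenvalue of the unit ball in $\mathbb R^{n_1}$, and $J\ge\pi/2$. Put

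$$\eta_l=4\,l^{1/6}(2l)^{n_1/2}e^{-0.8\sqrt l},\qquad\varrho_l=\frac1{1-\eta_l}\Big(\frac{J}{l-l^{2/3}}+2\eta_l\Big).$$

We call an integer $l\ge8$ *suitable* if $\eta_l<1$. All large $l$ are suitable, and $\varrho_l=J/l+O(l^{-4/3})$.

**Lemma 3.4.** *Let $\mathcal U\subseteq B(a_0,R)$, let $a\in\mathcal U$, and let $l$ be suitable. Assume that $\mathcal U$ is convex or contains $B(a,R\varrho_l)$. Then some $s\in\mathbb R[u]$ of degree at most $l$ satisfies $\int s^2d\mu=1$ and $\int|u-a|^2s^2d\mu\le(R\varrho_l)^2$.*

*Proof.* Let $F\ge0$ be the first Dirichlet eigenfunction of the unit ball, extended by zero and normalized by $\int F=1$. It is radial, lies in $H^1(\mathbb R^{n_1})$, and satisfies $\int|\nabla F|^2=J^2\int F^2$. Put $N=l-l^{2/3}$, $r_0=RJ/N$ and

$$\phi(u)=\int F(\xi)\cos\big(N\xi\cdot(u-a)/R\big)\,d\xi .$$

This function depends only on $r=|u-a|$. By Plancherel's theorem,

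$$\int_{\mathbb R^{n_1}}(|u-a|^2-r_0^2)\,\phi^2\,du=0.\tag{3.3}$$

Let $\Omega(r)$ be the measure of the set of unit vectors $e$ with $a+re\in\mathcal U$. If $\mathcal U$ is convex, then $\Omega$ is nonincreasing. In the other case, $\Omega$ is maximal on $[0,r_0]$. In both cases $(r^2-r_0^2)\Omega(r)\le(r^2-r_0^2)\Omega(r_0)$ for all $r$. Polar coordinates and (3.3) now give

$$\big\||u-a|\,\phi\big\|\le r_0\|\phi\|,\tag{3.4}$$

where $\|\cdot\|$ is the norm of $L^2(\mu)$.

On $B(a,R/N)$ we have $\phi\ge\cos1>1/2$. This ball has $\mu$-measure at least $(2N)^{-n_1}$: in the convex case it contains $a+(\mathcal U-a)/(2N)$, and in the other case it lies in $\mathcal U\subseteq B(a_0,R)$. Hence $\|\phi\|\ge\frac12(2l)^{-n_1/2}$.

We now approximate $\phi$ by a polynomial. If an entire function is bounded by $M$ on the Bernstein ellipse with parameter $e^b$, its Chebyshev truncation of degree $l$ has error at most $2Me^{-lb}/(e^b-1)$ on $[-1,1]$ [18, Theorem 8.2]. For $\tau\mapsto\cos(N\tau+\beta)$ with real $\beta$, we may take $M=e^{N\sinh b}$. Choose $b=l^{-1/6}$. Then $N=l(1-b^2)$ and $\sinh b\le b+b^3/5$, so the error is at most $2l^{1/6}e^{-0.8\sqrt l}$.

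Apply this with $\tau=\xi\cdot(u-a_0)/R$ and $\beta=N\xi\cdot(a_0-a)/R$, and integrate against $F$. We obtain a polynomial $s$ of degree at most $l$ with

$$|s-\phi|\le2l^{1/6}e^{-0.8\sqrt l}\le\eta_l\|\phi\|\quad\text{on }\mathcal U.$$

Thus $\|s\|\ge(1-\eta_l)\|\phi\|$. By (3.4), $\||u-a|s\|\le(r_0+2R\eta_l)\|\phi\|$. Normalizing $s$ finishes the proof. ∎

We can now prove the main result.

**Theorem 3.5.** *Let $\mathcal U$ lie in a ball of radius $R$. Let $l$ be suitable, $k\ge10n$ and $d\ge l+nk+D$. Put*

$$r=R\varrho_l\sqrt{1+7n/k},\qquad\lambda=180nK/k^2 .$$

*(a) If $\mathcal U$ is convex, then $v^*\le v_d\le v^*+\Lambda r+\lambda$.*

*(b) Let $\mathcal U$ be arbitrary, and let $v\le-\delta<0$ on a ball $B(a,\rho)\subseteq\mathcal U$. If $r^2/\rho^2+\lambda/\delta<1$, then $\mathrm{Sep}_d(0)$ is unbounded.*

*Proof.* (a) Let $a$ minimize $v$ over $\mathcal U$, and let $\mathrm{Sep}_d(t)$ have value zero. Lemma 3.4 and Proposition 3.3 give $Y$ with $\mathbb E|Y-a|^2\le r^2$ and $\mathbb E(t-v(Y))_+\le\lambda$. Hence

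$$v^*=v(a)\ge\mathbb E\,v(Y)-\Lambda\,\mathbb E|Y-a|\ge t-\lambda-\Lambda r .$$

(b) Since $R\varrho_l\le r<\rho$, Lemma 3.4 applies. If the value were zero, we would obtain $Y$ as above with $t=0$. By Markov's inequality, the events $|Y-a|>\rho$ and $v(Y)\le-\delta$ have probabilities at most $r^2/\rho^2$ and $\lambda/\delta$. One of them always occurs, a contradiction. ∎

Under the assumption of [1] that $\mathcal U$ is the closure of its interior, every infeasible instance has a ball as in (b), because $v$ is continuous. The finite level in [1, Proposition 3.4] is thus at most $d_0+O(R/\rho+\sqrt{K/\delta})$, with a constant depending only on $n_1,n_2,D$.

For convex $\mathcal U$, we define $\varepsilon_d$ as the minimum of $\Lambda r+\lambda$ over all pairs $(k,l)$ allowed at level $d$. We only use $\varepsilon_d$ when such a pair exists. The choice $k=\lceil d^{2/3}\rceil$, $l=d-nk-D$ gives

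$$\varepsilon_d=\frac{J\Lambda R}d+O\big((\Lambda R+K)\,d^{-4/3}\big),$$

again with a constant depending only on $n_1,n_2,D$. This is (1.2). For fixed $n_1,n_2,D,\Lambda,R,K$, every instance with $v^*\le-\delta$ is therefore refuted at level $(1+o(1))J\Lambda R/\delta$ as $\delta\to0$. The next theorem shows that this is exact.

**Theorem 3.6.** *Let $\mathcal U$ be the unit ball of $\mathbb R^{n_1}$, let $n_2=n_1$, and let $g_1=u\cdot x$ and $g_2=1-|x|^2$. Then $v^*=0$, one may take $\Lambda=R=1$, and*

$$\lim_{d\to\infty}d\,(v_d-v^*)=J.$$

*Proof.* The choice $x=0$ gives $v\ge0$. The maximum defining $v$ may thus be restricted to $|x|\le1$, so $v$ is $1$-Lipschitz. Also $v(0)=0$. The upper bound now follows from (1.2).

Let $p\in\mathbb R[u]$ have degree at most $2d$. Its mean over the sphere $|u|^2=y$ is a polynomial $P(y)$ of degree at most $d$, and

$$\int p\,d\mu=\frac{n_1}2\int_0^1P(y)\,y^{n_1/2-1}\,dy .$$

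The Gauss rule with $N=\lfloor d/2\rfloor+1$ nodes evaluates this integral exactly and has positive weights. Its nodes are $\sin^2(\theta_i/2)$, where $0<\theta_1<\dots<\theta_N<\pi$ and the numbers $\cos\theta_i$ are the zeros of the Jacobi polynomial $P_N^{(n_1/2-1,\,0)}$. By [17, Theorem 8.1.2], $N\theta_1\to J$. So $r_d=\sin(\theta_1/2)$ satisfies $d\,r_d\to J$, and

$$p\ge0\ \text{ on }\{r_d\le|u|\le1\}\quad\Longrightarrow\quad\int p\,d\mu\ge0.\tag{3.5}$$

For $r_d\le|u|\le1$, the point $x=(1-r_d)u/|u|$ shows that $v(u)\ge r_d(1-r_d)$. By (3.5), $v_d\ge r_d(1-r_d)$. ∎

The lower bound uses only the degree and the nonnegativity of $p$. Thus replacing SOS certificates by exact nonnegativity on the projection would not improve the worst-case leading term.

### 3.2. Certifying Feasibility without Unique Solutions

In this subsection $\mathcal U$ is convex. As $\varepsilon_d$ can be computed from the data, an optimal value of zero now carries information.

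**Corollary 3.7.** *If $\mathrm{Sep}_d(\varepsilon_d)$ has value zero, then (1.1) holds. The programs $\mathrm{Sep}_d(\varepsilon_d)$ and $\mathrm{Sep}_d(0)$ together decide every instance with $|v^*|>\varepsilon_d$.*

*Proof.* Value zero gives $v_d\ge\varepsilon_d$ and hence $v^*\ge0$. This value is obtained whenever $v^*\ge\varepsilon_d$. If $v^*<-\varepsilon_d$, then $v_d<0$. ∎

Equations force $v^*\le0$, so they need another argument. Consider the system $f(u,x)=0$, $h(u,x)\ge0$ with $m_1\ge1$ equations, and let $A=\partial f/\partial x$. Let $\tilde h$ be the list consisting of the components of $h$, the polynomials $1-x_j^2$, and $\det(AA^{\mathsf T})$. We call a solution of $f=0$ *regular and strictly feasible* if $\tilde h>0$ there.

Let $M\ge1$ bound the spectral norm of $A$ and all $|\nabla_x\tilde h_i|$ on $[-1,1]^n$. Let $\varepsilon_d$ belong to the list $(f,-f,\tilde h)$, with $\Lambda$ chosen as a bound on the $u$-gradients. This $\varepsilon_d$ remains valid when constants are added to the polynomials. Put

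$$\tau_d=\max\Big\{\varepsilon_d,\ \big(2\sqrt{m_1}\,M^{m_1}\varepsilon_d\big)^{2/3}\Big\}=O(d^{-2/3}).$$

**Theorem 3.8.** *Consider $\mathrm{Sep}_d(0)$ for the constraints $g=(f,-f,\tilde h-3\tau_d)$.*

*(a) If its value is zero, then $f(u,x)=0$, $h(u,x)\ge0$ has a solution $x\in[-1,1]^{n_2}$ for every $u\in\mathcal U$.*

*(b) If every $u\in\mathcal U$ has a regular and strictly feasible solution, then its value is zero for all large $d$.*

*Proof.* (a) Write $\tau=\tau_d$ and fix $u\in\mathcal U$. By Theorem 3.5, some $x_0$ satisfies $|f_i(u,x_0)|\le\varepsilon_d$ and $\tilde h_i(u,x_0)\ge2\tau$ for all $i$. The coordinates of $x_0$ have absolute value at most $1-\tau$, so $B(x_0,\tau/M)$ lies in the cube. On this ball, $\tilde h_i\ge\tau$ for all $i$. In particular, all $m_1$ singular values of $A$ are at least $\sigma=\sqrt\tau/M^{m_1-1}$ there.

We conclude with the usual variational proof of the Lyusternik–Graves theorem. The definition of $\tau$ gives $|f(u,x_0)|\le\sigma\tau/(2M)$. Hence a minimizer $x_1$ of

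$$|f(u,x)|+\tfrac34\sigma|x-x_0|$$

over the ball lies in its interior. If $f(u,x_1)\ne0$, the gradient of the first term at $x_1$ has norm $|A^{\mathsf T}f|/|f|\ge\sigma$. A short step against this gradient decreases the sum, a contradiction. So $f(u,x_1)=0$, and $h_i(u,x_1)\ge\tau$ for all $i$.

(b) By the implicit function theorem, a regular and strictly feasible solution extends continuously to nearby scenarios. By compactness, there is $\tau^*>0$ such that every $u\in\mathcal U$ has a solution with all $\tilde h_i\ge\tau^*$. Once $3\tau_d\le\tau^*$, the system $g\ge0$ is robust feasible, and the value is zero. ∎

For example, part (b) applies to $8x^3-3x=u$ with $\mathcal U=[-1,1]$. Here solutions are not unique, and no continuous decision rule exists. For integer data, regularity can be dropped as well.

**Corollary 3.9.** *There is an absolute constant $C$ with the following property. Let $\mathcal U=[-1,1]^{n_1}$ and $D\ge2$, and let the $g_i$ have integer coefficients of bit size at most $\beta\ge1$. If $\log_2d\ge\beta D^{Cn_1n_2}$, then (1.1) holds if and only if $\mathrm{Sep}_d(0)$ has value zero.*

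*Proof.* The set of $t$ for which (1.1) holds with $g_i-t$ in place of $g_i$ is $(-\infty,v^*]$. It is defined by a formula with one free variable and two quantifier blocks, of sizes $n_1$ and $n_2$. By [4, Theorem 14.16], such a set has a quantifier-free description by integer polynomials with coefficients of bit size $\beta D^{O(n_1n_2)}$. The endpoint $v^*$ is a root of a nonzero one among them. By Cauchy's bound, either $v^*=0$ or $|v^*|\ge2^{-\beta D^{O(n_1n_2)}}$.

We may take $R=\sqrt{n_1}$ and $\Lambda,K\le2^\beta D^2(D+1)^n$, and we have $J=O(n_1)$. For large $C$, the pair $k=\lfloor\sqrt d\rfloor$, $l=\lfloor d/2\rfloor$ is allowed and $\eta_l\le1/l$. Then $\varepsilon_d=O(n^2(\Lambda+K)/d)$ with an absolute constant. After enlarging $C$, $v^*<0$ implies $v_d\le v^*+\varepsilon_d<0$. If $v^*\ge0$, the value is zero at every level. ∎

A level of this doubly exponential size cannot be avoided. For $n_1=1$, the system

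$$2^\beta x_1=1,\qquad x_{j+1}=x_j^D\quad(j<n_2),\qquad u^2\ge x_{n_2}^2$$

is infeasible exactly for $|u|<2^{-\beta D^{n_2-1}}$. By (3.5), refuting it requires $d\ge c\,2^{\beta D^{n_2-1}}$ with an absolute constant $c>0$.

## 4. Deciding Robustness under Box Uncertainty

We now take $\mathcal U=[-1,1]^{n_1}$. After scaling, this covers every box, provided that its bounds are included among the constraints. Define

$$\operatorname{dist}(u,a)=\max_j|\arccos u_j-\arccos a_j|,\qquad\omega(r)=\min_{a\in\mathcal U}\ \max_{\operatorname{dist}(u,a)\le r}v(u).$$

Thus $\omega(0)=v^*$, and $\omega(r)$ is the robust margin when every scenario may be moved by $r$. The letters $c,C$ denote positive constants that may change from line to line. In the two lemmas, they depend only on $n_1$.

### 4.1. The Gap of a Given Instance

The first lemma adapts Lemma 3.4 to the boundary of the box.

**Lemma 4.1.** *For $a\in\mathcal U$ and an integer $N\ge1$, there are a polynomial $s$ of degree at most $2n_1N$ and a sum $q$ of squares of affine functions such that $\int s^2d\mu=1$, $\int qs^2d\mu\le1$, and $\operatorname{dist}(u,a)\le C/N$ for all $u\in\mathcal U$ with $q(u)\le4$.*

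*Proof.* Consider one coordinate. Write $a=\cos\alpha$ and $u=\cos\theta$ with $\alpha,\theta\in[0,\pi]$. Put $\Delta=N^{-1}\sin\alpha+N^{-2}$ and $\psi=1+N|\theta-\alpha|$. We have

$$|u-a|=2\sin\frac{\theta+\alpha}2\,\sin\frac{|\theta-\alpha|}2,\qquad\sin\frac{\theta+\alpha}2\ge\max\Big\{\frac{\sin\alpha}2,\frac{|\theta-\alpha|}\pi\Big\}.$$

Consequently,

$$|u-a|\ge c\,N|\theta-\alpha|\,\Delta\qquad\text{if }|\theta-\alpha|\ge1/N.\tag{4.1}$$

Taylor's formula gives $|u-a|\le\Delta\psi^2$ and $\sin\theta\le N\Delta\psi$.

Let $\Psi(\theta)=\big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\big)^4$ be the Jackson kernel. Then $s_0(\cos\theta)=\Psi(\theta-\alpha)+\Psi(\theta+\alpha)$ defines a polynomial of degree at most $2N$. It satisfies $0\le s_0\le C\psi^{-4}$, and $s_0\ge c$ for $|\theta-\alpha|\le1/N$. By (4.1), the latter range of $\theta$ corresponds to an interval of length at least $c\Delta$ in $u$. Therefore

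$$\int_{-1}^1s_0^2\,du\ge c\Delta,\qquad\int_{-1}^1(u-a)^2s_0^2\,du\le CN\Delta^3\int_0^\pi\psi^{-3}d\theta\le C\Delta^3 .$$

Let $s$ be the normalized product of these polynomials over all coordinates. For small $c$, the function $q=c\sum_j(u_j-a_j)^2/\Delta_j^2$ satisfies $\int qs^2d\mu\le1$. The last assertion follows from (4.1). ∎

The second lemma says that smaller holes cannot be detected, however many there are.

**Lemma 4.2.** *There is $c_0>0$, depending only on $n_1$, such that the following holds. Let every point of $\mathcal U$ have a point of $E\subseteq\mathcal U$ within $\operatorname{dist}$-distance $c_0/d$. If $\deg p\le2d$ and $p\ge0$ on $E$, then $\int p\,d\mu\ge0$.*

*Proof.* Put $N=2d$ and $P(\theta)=p(\cos\theta_1,\dots,\cos\theta_{n_1})$. Integrals in $\theta$ are taken over the torus, and $[\theta_j]$ denotes the distance of $\theta_j$ to $2\pi\mathbb Z$.

Fix a smooth even function $\chi$ of compact support that equals $1$ on $[-1,1]$. By Poisson summation, the kernel $\Phi(y)=\frac1{2\pi}\sum_{i\in\mathbb Z}\chi(i/N)\cos iy$ satisfies

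$$|\Phi(y)|+N^{-1}|\Phi'(y)|\le CN(1+N[y])^{-3}.$$

Convolution with $\prod_j\Phi(\theta_j)$ reproduces $P$.

Assume $c_0\le1/2$. For each $\theta$ there is $\theta'$ with $P(\theta')\ge0$ and $\max_j|\theta_j-\theta_j'|\le2c_0/N$. By the mean value theorem, the negative part of $P$ satisfies

$$P_-(\theta)\le|P(\theta)-P(\theta')|\le Cc_0\int|P(y)|\prod_j\frac{N}{(1+N[\theta_j-y_j])^3}\,dy .$$

Since $|\sin\theta_j|\le(|\sin y_j|+1/N)(1+N[\theta_j-y_j])$, integration gives

$$\int P_-\prod_j|\sin\theta_j|\,d\theta\le Cc_0\int|P|\prod_j\Big(|\sin y_j|+\frac1N\Big)\,dy.\tag{4.2}$$

A univariate trigonometric polynomial $T$ of degree at most $N$ satisfies $\max|T|\le\frac{2N+1}{2\pi}\int|T|$. The points within $1/(4N)$ of $\pi\mathbb Z$ thus carry at most half of $\int|T|$. Elsewhere $|\sin y|\ge1/(2\pi N)$. Hence $N^{-1}\int|T|\le4\pi\int|T||\sin y|$.

Applying this in each variable of (4.2) gives $\int p_-\,d\mu\le Cc_0\int|p|\,d\mu$. If $Cc_0\le1/2$, then $\int p\,d\mu=\int|p|\,d\mu-2\int p_-\,d\mu\ge0$. ∎

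**Theorem 4.3.** *There are $c,C>0$, depending only on $n_1,n_2,D$, such that for every instance and every $d\ge C$,*

$$\omega(c/d)\ \le\ v_d\ \le\ \omega(C/d)+CK/d^2 .$$

*Proof.* For $t=\omega(c_0/d)$, the set $E=\{v\ge t\}$ satisfies the hypothesis of Lemma 4.2. So $\mathrm{Sep}_d(t)$ has value zero, which is the lower bound.

For the upper bound, let $k=N=\lfloor d/(4n)\rfloor$ and $l=2n_1N$. For $d\ge C$, we have $k\ge10n$ and $d\ge l+nk+D$. Suppose that $\mathrm{Sep}_d(t)$ has value zero, and let $a\in\mathcal U$. Lemma 4.1 and Proposition 3.3 give $Y$ with $\mathbb E\,q(Y)\le2$. With probability at least $1/2$, we have $q(Y)\le4$ and hence $\operatorname{dist}(Y,a)\le C/d$. Thus

$$\frac12\Big(t-\max_{\operatorname{dist}(u,a)\le C/d}v(u)\Big)\le\mathbb E(t-v(Y))_+\le\frac{180nK}{k^2}.$$

As $a$ was arbitrary, the claim follows. ∎

For example, suppose that $v$ has finitely many minimizers, and that $v-v^*$ is comparable to the $\kappa$-th power of the $\operatorname{dist}$-distance to them, with $1\le\kappa\le2$. Then $\omega(r)-v^*=\Theta(r^\kappa)$, and so $v_d-v^*=\Theta(d^{-\kappa})$. If some minimizer $a$ is a vertex of the box, then $v_d-v^*=O(d^{-2})$ with no further assumption, because $|u-a|\le\frac12\sqrt{n_1}\operatorname{dist}(u,a)^2$.

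### 4.2. Unique Solutions and Gas Networks with One Cycle

Uniqueness is no longer needed for deciding robustness. Together with regularity, however, it reduces the level to its square root.

**Corollary 4.4.** *Let $f$ consist of $n_2$ polynomials. Assume that for every $u\in\mathcal U$ the system $f(u,x)=0$ has exactly one solution $x(u)\in[-1,1]^{n_2}$, and that $\partial f/\partial x$ is invertible there. Consider the constraints $f=0$, $h\ge b$, and suppose that*

$$\delta=\max_{u\in\mathcal U}\max_i\big(b_i-h_i(u,x(u))\big)\in(0,1].$$

*Then $\mathrm{Sep}_d(0)$ is unbounded for all $d\ge C\delta^{-1/2}$, where $C$ depends only on $f$ and $h$. The order $\delta^{-1/2}$ cannot be improved.*

*Proof.* By uniqueness and compactness, $x(\cdot)$ is continuous. By the implicit function theorem, it is locally the restriction of a smooth map. Moreover,

$$|x-x(u)|\le C\max_j|f_j(u,x)|\qquad\text{on }[-1,1]^n.\tag{4.3}$$

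Near the graph of $x(\cdot)$ this follows from the invertibility of the Jacobian, and away from it by compactness.

Let $\delta$ be attained at $a\in\mathcal U$ and the index $i$, and put $G(u)=b_i-h_i(u,x(u))$. The function $G(\cos\theta_1,\dots,\cos\theta_{n_1})$ is smooth on the torus, with second derivatives bounded independently of $b$. Its gradient vanishes at a maximum. Hence $G(u)\ge\delta/2$ whenever $\operatorname{dist}(u,a)\le c\sqrt\delta$.

For such a $u$, suppose that some $x$ violates no constraint by more than $\epsilon\ge0$. Then (4.3) gives $\delta/2\le G(u)\le C\epsilon$. This shows that $\omega(c\sqrt\delta)\le-c'\delta$ for some $c'>0$. By Theorem 4.3, $v_d<0$ for $d\ge C\delta^{-1/2}$.

For optimality, take $n_1=n_2=1$, $f=x-u$, $h=-x$ and $b=\delta-1$. The feasible scenarios form the interval $E=[-1,1-\delta]$. By Lemma 4.2, the value is zero for $d\le c_0/\arccos(1-\delta)$, and this bound has order $\delta^{-1/2}$. ∎

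The test networks in [1] are single cycles with fixed flow directions. Their pressure loss coefficients $\phi_a>0$ range over a box. The only second stage variable is the cycle flow $x$, which solves

$$\sum_a\phi_a\,(x-\beta_a)\,|x-\beta_a|=0$$

for constants $\beta_a$ determined by the demand. On an interval of fixed flow directions, this equation is polynomial. Its derivative $2\sum_a\phi_a|x-\beta_a|$ is positive, since the $\beta_a$ are not all equal for nonzero demand. Once the box and this interval are included among the constraints, Corollary 4.4 applies. A violation $\delta$ of the bounds on the squared pressures is then certified at level $O(\delta^{-1/2})$.

## 5. Concluding Remarks

We have replaced the finite convergence statement of [1] by an explicit error bound, whose leading term $J\Lambda R/d$ is attained in every dimension. This bound lets one hierarchy certify both robust feasibility and robust infeasibility, without unique solutions. For boxes, the function $\omega$ describes the error of each instance up to constant factors in its argument and an additive $O(d^{-2})$.

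The lower order constants have not been optimized, and the explicit feasibility tests need levels well above those used in the experiments of [1]. The leading constant is exact for the ball. We have not determined its best value for other convex sets, including boxes of dimension at least two.
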